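# Continuity of Value Functions in the Prior under Correlated Channels: Zero-Sum Games, Stochastic Teams, and Sharp Rates for Common Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hogeboom-Burr and Yüksel showed that the values of zero-sum games and teams are continuous under weak convergence of priors when the channels are conditionally independent and continuous in total variation. We determine what remains without independence. Costs are bounded and continuous, action spaces are compact, and the state may contain a finite label that affects only the cost. All team values are continuous exactly when the joint channel is continuous in the cut norm. For zero-sum games a strictly weaker condition suffices, and it is necessary for non-redundant measurements.

We then let two players observe the same $d$-dimensional Gaussian noise through finitely many invertible gains. Team values can jump. Zero-sum values are continuous, and we find their worst-case Wasserstein modulus over normalized finite games for every set of gains. Its order is $\delta^{1/(r+1)}$ for an integer $r\le d$, or $1/\log(1/\delta)$, or $1$, according to the group that the gains generate. For suitable gains, a single $4\times16$ game with seven labels attains each of the vanishing rates.

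## 1. Introduction

The prior in a stochastic game is seldom known exactly, and a quantized or empirical prior is usually close to the true one only in the weak sense. Noise in the measurements can make this harmless. Hogeboom-Burr and Yüksel [7, Theorems 3.6 and 4.2] proved that zero-sum and team values are weakly continuous in the prior if the channels are fixed, continuous in total variation, and conditionally independent. For independent additive Gaussian noises, their argument gives a Lipschitz bound in the Wasserstein distance.

This paper asks how far those theorems extend when the noises are dependent. For a first example, let $y^1=x^1+v$ and $y^2=x^2+av$, with one standard Gaussian variable $v$. If $a=1$, team values can jump, while zero-sum values are Hölder continuous with best exponent $1/2$. If $a\in\{1,2\}$ is part of the state, zero-sum values are still continuous, but the best modulus is $1/\log(1/\delta)$. Both lower bounds hold for one explicit finite game.

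## 2. Preliminaries, Literature Review and Statement of Main Results

### 2.1. Channel models and assumptions

Let $\mathbb X,\mathbb Y^1,\dots,\mathbb Y^n$ be Polish spaces. A *joint channel* is a stochastic kernel $Q_x(dy^1,\dots,dy^n)$, $x\in\mathbb X$, with marginals $Q^i_x$. The state is a pair $(x,w)$ with prior $\zeta$, where the *label* $w$ lies in a finite set $\mathbb W$. The measurements are drawn from $Q_x$, and Player $i$ observes $y^i$. This is the model of [7] on the state space $\mathbb X\times\mathbb W$.

A *game* consists of $\mathbb W$, compact metric action spaces $\mathbb U^i$, and a bounded continuous cost $c(x,w,u^1,\dots,u^n)$. A policy $\gamma^i$ is a stochastic kernel from $\mathbb Y^i$ to $\mathbb U^i$. In a team, all players minimize the expected cost $J(c,\zeta,\gamma^1,\dots,\gamma^n)$. In a zero-sum game, $n=2$, Player 1 minimizes and Player 2 maximizes. In both cases $J^*(c,\zeta)$ denotes the value.

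Zero-sum games have saddle points without any absolute continuity assumption (compare [11, Proposition III.4.2]). Indeed, if $\mu^i$ is the law of $y^i$, the policies of Player $i$ form a weak* compact convex subset of the dual of $L^1(\mu^i;C(\mathbb U^i))$. The expected cost is affine and continuous in each policy separately, so Sion's minimax theorem [16] applies. This argument needs only measurability of $c$ in the state.

For a finite signed measure $\Delta$ on $\mathbb Y^1\times\dots\times\mathbb Y^n$, the total variation norm and the *cut norm* are
$$
\|\Delta\|_{TV}=\sup_{|f|\le1}\Big|\int f\,d\Delta\Big|,\qquad 
\|\Delta\|_\square=\sup_{|f_1|,\dots,|f_n|\le 1}\Big|\int\prod_i f_i(y^i)\,d\Delta\Big|,
$$
with suprema over Borel functions.

**Assumptions.** B1–B3 are required for every convergent sequence $x_m\to x$, with $\Delta_m=Q_{x_m}-Q_x$.

*B1*: $\|Q^i_{x_m}-Q^i_x\|_{TV}\to0$ for each $i$.

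*B2* (for $n=2$): For every bounded continuous $f_2$,
$$\sup_{|f_1|\le1}\Big|\int f_1(y^1)f_2(y^2)\,d\Delta_m\Big|\to0,$$
and the same holds with the players exchanged.

*B3*: $\|\Delta_m\|_\square\to0$.

*B4* (non-redundant measurements): For each $i$ there are $z_0,z_1,\ldots\in\mathbb X$ such that $Q^i_x\ll Q^i_{z_0}$ for all $x$, and some versions of the densities $\ell_j=dQ^i_{z_j}/dQ^i_{z_0}$ separate the points of $\mathbb Y^i$.

B3 implies B2, and B2 implies B1. For conditionally independent channels, all three coincide with Assumption A6 of [7].

### 2.2. Convergence of priors

**Definition 2.1.** A joint channel is *zero-sum regular* if $J^*(c,\zeta_m)\to J^*(c,\zeta)$ for every zero-sum game whenever $\zeta_m\to\zeta$ weakly. *Team regular* is defined in the same way.

We use the following fact [3, Corollary 11.3.4]: weak convergence implies uniform convergence of integrals over any uniformly bounded family of functions that is equicontinuous at each point.

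Rates are studied for the *common-noise channel*. Fix a finite set $\mathcal A\subset GL_d(\mathbb R)$ of gains with $I\in\mathcal A$. The input is $x=(x^1,x^2,A)\in\mathbb R^d\times\mathbb R^d\times\mathcal A$, and
$$
y^1=x^1+v,\qquad y^2=x^2+Av,\qquad v\sim N(0,I).\tag{2.1}
$$
Let $W_1$ be the Wasserstein distance between priors for the metric
$$|x^1-\bar x^1|+|x^2-\bar x^2|+1_{\{(A,w)\ne(\bar A,\bar w)\}}.$$
A *normalized finite game* has finite action sets and a cost that is bounded by $1$ and $1$-Lipschitz in $(x^1,x^2)$. Define
$$
\omega(\delta)=\sup\big\{|J^*(c,\zeta)-J^*(c,\zeta')|:\ c\text{ a normalized finite game},\ W_1(\zeta,\zeta')\le\delta\big\}.
$$
The numbers of labels and actions are unrestricted here. Throughout, $0<\delta\le1/2$, and the constants in $\lesssim$, $\gtrsim$, $\asymp$ depend only on $d$ and $\mathcal A$.

### 2.3. Literature review

#### 2.3.1. Single decision-maker problems

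Kara and Yüksel [9, Theorems 2.5 and 2.6] proved weak continuity in the prior for channels that are continuous in total variation, and a Wasserstein bound under a Lipschitz condition. Our sufficiency proofs adapt their equicontinuity argument. Assumption B2 is the semi-uniform Feller property of Feinberg, Kasyanov and Zgurovsky [5], imposed in both orders of the coordinates. They introduced it for partially observed control.

#### 2.3.2. Zero-sum games

The value is Lipschitz in the total variation distance between information structures [4, 7]. The theorem extended here is [7, Theorem 3.6], and the approximation by continuous policies below also follows [7]. Continuity of the value in the law of the belief hierarchies is treated in [11, Chapter III].

Building on Pęski [14], Gensbittel, Pęski and Renault [6, Theorem 1] expressed the largest difference of values over all games as a distance between garblings. We use their minimax argument in Lemma 3.6. They also showed, by a probabilistic construction with two states, that convergence of values need not be uniform over games [6, Section 5]. Theorem 3.4(iii) is an instance of that phenomenon, though with unboundedly many labels. We know of no earlier sharp modulus in the prior for dependent channels.

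Amenability has a classical role in statistical decision theory through the Hunt–Stein theorem [1]. The triangular forms of linear groups used below are due to Conze and Guivarc'h [2] and to Moore [13]. We include their short derivations.

#### 2.3.3. Stochastic team problems

Weak continuity in the prior under independence is [7, Theorem 4.2]. Total variation continuity for games between teams appears in [8]. The use of oscillating policies to exploit perfectly correlated measurements goes back at least to Milgrom and Weber [12, Example 2].

### 2.4. Contributions of the paper

(i) B2 implies zero-sum regularity, and under B4 it is necessary (Theorem 3.1). An additive noise channel with arbitrary dependence is zero-sum regular if and only if each player's own noise has a density (Corollary 3.2).

(ii) For the channel (2.1), one finite game has modulus at least of order $\delta^{1/(d+1)}$ if $\mathcal A$ contains the unipotent Jordan block, and at least of order $1/\log(1/\delta)$ if $\mathcal A$ contains $2I$ (Theorem 3.3).

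(iii) For (2.1) and every $\mathcal A$, we determine $\omega$ up to constant factors (Theorem 3.4). In particular, the bounds in (ii) are sharp when $\mathcal A$ consists of $I$ and the named matrix.

(iv) Team regularity is equivalent to B3, and it fails for (2.1) (Theorem 4.1 and Example 4.1).

## 3. Zero-Sum Games

### 3.1. The condition that replaces independence

**Theorem 3.1.**

(i) *A channel satisfying B2 is zero-sum regular.*

(ii) *A zero-sum regular channel satisfies B1. If it satisfies B4, it also satisfies B2.*

*Proof.* (i) Let $\zeta_m\to\zeta$ weakly and let $\epsilon>0$. By tightness, some compact set $K$ has mass at least $1-\epsilon$ under all these priors. Round the actions to finite nets so that $c$ changes by at most $\epsilon$ on $K$. Each value then changes by at most $\epsilon(1+2\|c\|_\infty)$. We may therefore assume that the action sets are finite.

Approximate an optimal policy of Player 2 under $\zeta$, in $L^1$ of the law of $y^2$, by a continuous map $\gamma^2$ into the simplex. We can arrange that $\inf_{\gamma^1}J(c,\zeta,\gamma^1,\gamma^2)\ge J^*(c,\zeta)-\epsilon$. By B2, the functions
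$$
(x,w)\mapsto\sum_{u^1,u^2}c(x,w,u^1,u^2)\int\gamma^1(u^1|y^1)\gamma^2(u^2|y^2)\,dQ_x,
$$
indexed by all policies $\gamma^1$, are uniformly bounded and equicontinuous. Hence
$$
\liminf_mJ^*(c,\zeta_m)\ge\lim_m\inf_{\gamma^1}J(c,\zeta_m,\gamma^1,\gamma^2)\ge J^*(c,\zeta)-\epsilon .
$$
Exchanging the players gives the opposite bound.

(ii) Let $x_m\to x$, and take actions in $\{-1,1\}$. Put mass $1/2$ on each of $(x_m,+1)$ and $(x,-1)$, and use the cost $wu^i$. The value has absolute value $\frac12\|Q^i_{x_m}-Q^i_x\|_{TV}$, and it is $0$ under the limit prior. This proves B1.

Now assume B4. For bounded Borel $f_2$, define the seminorm
$$p(f_2)=\limsup_m\sup_{|f_1|\le1}\Big|\int f_1f_2\,d\Delta_m\Big|.$$
By B1, $p(f_2)\le2\|f_2\|_{L^1(Q^2_x)}$. It suffices to show that $p$ vanishes on a set whose span is dense in $L^1(Q^2_x)$.

Let $\lambda=Q^2_{z_0}$ and $\ell_0=1$, and let $h=\sum_{j=0}^k\alpha_j\ell_j$ be nonzero $\lambda$-a.e. Take the uniform prior on the $k+3$ states $(x_m,+)$, $(x,-)$ and $(z_j,j)$. Give them the costs $u^1u^2$, $-u^1u^2$ and $\alpha_ju^2$, respectively. Then $k+3$ times the value is
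$$
\max_{|b|\le1}\Big\{\int bh\,d\lambda-\sup_{|f_1|\le1}\Big|\int f_1(y^1)b(y^2)\,d\Delta_m\Big|\Big\}.
$$
By regularity this tends to $\int|h|\,d\lambda$. So the maximizers $b_m$ converge to $\operatorname{sgn}h$ in $\lambda$-measure, and the subtracted term tends to zero along them. By $Q^2_x\ll\lambda$ and B1, the integral of $|b_m-\operatorname{sgn}h|$ tends to zero under both $Q^2_x$ and $Q^2_{x_m}$. Thus $p(\operatorname{sgn}h)=0$.

Consequently $p$ vanishes on constants, and on the indicator of $\{\sum_{j=1}^k\alpha_j\ell_j>s\}$ for every $\alpha$ and all but countably many $s$. Suppose $F\in L^\infty(Q^2_x)$ annihilates these functions. By uniqueness of Fourier transforms, the measure $F\,dQ^2_x$ vanishes on $\sigma(\ell_1,\dots,\ell_k)$ for each $k$. A countable separating family of Borel functions on a Polish space generates the Borel $\sigma$-field, so $F=0$. This proves density. The other half of B2 is symmetric. ∎

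Some assumption like B4 is needed. If neither marginal $Q_x^i$ depends on $x$, every value equals the value without information, whatever the joint law is.

**Corollary 3.2.** *Let $y^i=x^i+v^i$, where $(x^1,x^2)$ ranges over $\mathbb R^{d_1}\times\mathbb R^{d_2}$ and $(v^1,v^2)$ has an arbitrary fixed law. This channel is zero-sum regular if and only if each $v^i$ has a Lebesgue density. The channel (2.1) is zero-sum regular for every $\mathcal A$.*

*Proof.* Suppose the densities exist. Given a bounded continuous $f_2$, let $q$ be the density of the signed measure $E[f_2(x^2+v^2);\,v^1\in\cdot\,]$. The supremum in B2 is at most
$$
E|f_2(x^2_m+v^2)-f_2(x^2+v^2)|+\|q(\cdot-x^1_m)-q(\cdot-x^1)\|_1,
$$
which tends to zero. The argument is symmetric in the players, and it applies to (2.1) for each fixed $A$.

Conversely, under B1 the law of $v^i$ is the total variation limit of its mollifications, so it has a density. ∎

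**Example 3.1** (B1 is not sufficient). Let $x=(x^1,x^2,s)\in\mathbb R^2\times[0,1]$ and $y^i=x^i+v^i$. With $\varphi$ the standard normal density, let the noise have density
$$\varphi(v^1)\varphi(v^2)\,[1+\sin(v^1/s)\sin v^2]$$
for $s>0$, and $\varphi(v^1)\varphi(v^2)$ for $s=0$. The marginals are $N(x^i,1)$, so B1 and B4 hold. The functions $f_1=\sin(\cdot/s)$ and $f_2=\sin$ violate B2 as $(0,0,s)\to0$. By Theorem 3.1(ii), the channel is not zero-sum regular.

### 3.2. Lower bounds for a single finite game

Let $c_0$ be the following game. Player 1 chooses a complex number $b\in\{\pm1\pm i\}$, and Player 2 chooses a pair $(a,a')\in\{\pm1\pm i\}^2$. There are seven labels, and the cost does not depend on $x$:

| label | $l\in\{0,1,2,3\}$ | $+$ | $-$ | $*$ |
|---|---|---|---|---|
| cost | $\frac12\operatorname{Re}(i^lab)$ | $\frac12\operatorname{Re}(a'b)$ | $-\frac12\operatorname{Re}(a'b)$ | $-\frac12\operatorname{Re}b$ |

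Let $J_d$ be the $d\times d$ upper Jordan block with eigenvalue $1$. In particular $J_1=1$.

**Theorem 3.3.** *Consider the channel (2.1). In each of the following cases, for every $\delta$ there are priors $\zeta,\zeta'$, both depending on $\delta$, with $W_1(\zeta,\zeta')\le\delta$ and*

(i) $J^*(c_0,\zeta')-J^*(c_0,\zeta)\gtrsim\delta^{1/(d+1)}$, *if $J_d\in\mathcal A$;*

(ii) $J^*(c_0,\zeta')-J^*(c_0,\zeta)\gtrsim1/\log(1/\delta)$, *if $2I\in\mathcal A$.*

The first prior offers Player 1 a small reward that can be collected only with a rapidly oscillating policy. The second prior adds a tiny shift, which lets Player 2 penalize the oscillation.

*Proof.* Let $A=J_d$ in case (i) and $A=2I$ in case (ii). Policies enter the cost only through their means $a,a',b$. These are arbitrary Borel functions with values in the square $\mathbb S=\{|\operatorname{Re}z|,|\operatorname{Im}z|\le1\}$.

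*Step 1: simulating a game on the torus.* Give $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$ the uniform probability measure, and write $\langle f,g\rangle=\int_{\mathbb T^d}fg$, without conjugation.

Let $p$ be uniform on $[0,2\pi)^d$ and let $n_1,n_2\sim N(0,RI)$, all independent, where $R=2(1+\|A\|^2)$. Let $u(z)\in2\pi\mathbb Z^d$ be the vector with $z+u(z)\in[0,2\pi)^d$. Put
$$
\psi(z)=\Pr\big(z+n_1\in[0,2\pi)^d\big),\qquad\tilde b(z)=\sum_{u\in2\pi\mathbb Z^d}\psi(z+u)\,b(z+u).
$$
The weights in this sum add up to one. So $\tilde b$ is periodic and $\mathbb S$-valued, and $\tilde b=b$ when $b$ is periodic.

For $B\in\{I,A\}$ and $t\in\mathbb R^d$, set
$$
y^1=p+n_1,\qquad q=By^1+n_2,\qquad y^2=By^1+t+u(q+t).
$$
Then $y^1$ has density $(2\pi)^{-d}\psi$, and $E[a(y^2)\mid y^1]=\tilde a(By^1+t)$. Since $B$ is an integer matrix, every bounded periodic $F$ satisfies
$$
E[F(y^1)a(y^2)b(y^1)]=\langle\tilde b,\;F\,\tilde a(B\cdot+t)\rangle.\tag{3.1}
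$$

These measurements can be produced by (2.1). Given $(p,q)$, the vector $y^1$ is Gaussian with covariance $R(I+B^TB)^{-1}\succeq2I$. We may thus write $y^1=m+v'+v$, where $v,v'$ are independent standard Gaussians, independent of $(p,q,m)$. The random input
$$
x(B,t)=\big(m+v',\ B(m+v')+t+u(q+t),\ B\big)
$$
gives $(y^1,y^2)$ through (2.1).

Let $\chi=\exp(1+i(m_1+2v_1'))$. The pair $(x(B,t),\chi)$ is independent of $v$. Since $v'$ given $v+v'$ has law $N((v+v')/2,I/2)$,
$$E[\chi\mid p,q,m,y^1]=\exp(iy^1_1).$$
Weighting the input by $\chi$ therefore realizes (3.1) with $F(y)=e^{iy_1}$. Using the positive and negative parts of $\operatorname{Re}\chi$ and $\operatorname{Im}\chi$, write $\chi=\sum_{l=0}^3i^l\chi_l$ with $\chi_l\ge0$ and $\sum_l\chi_l\le4$.

Fix $\eta\in[0,2\pi)^d$ and $\kappa\in(0,1]$. Let $h=\delta\tau e_j$, where $\tau$ is an independent exponential variable of mean one, $j=d$ in case (i), and $j=1$ in case (ii). Add up the following measures:

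- $E[\chi_l;\,x(A,\eta)\in\cdot\,]$ on label $l$, for $l=0,1,2,3$;
- the law of $x(I,0)$ on label $2$, and again on label $-$;
- the law of $x(I,h)$ on label $+$;
- $\kappa$ times the law of $x(I,0)$ on label $*$.

The total mass $Z$ lies in $[3,8]$. Dividing by $Z$ gives $\zeta'$. The prior $\zeta$ is defined in the same way with $h=0$.

For $B=I$, the vector $q$ is uniform modulo $2\pi$, so $E|u(q+se_j)-u(q)|=s$ for $s\ge0$. Hence $W_1(\zeta,\zeta')\le2\delta/Z\le\delta$.

On $\mathbb T^d$ define
$$Uf(y)=e^{iy_1}f(Ay+\eta),\qquad Sf(y)=Ef(y+h).$$
These operators and their transposes $U^t,S^t$ are contractions for the $L^1$ and $L^\infty$ norms. By (3.1), $2Z$ times the expected cost under $\zeta'$ is
$$\operatorname{Re}\big[\langle\tilde b,U\tilde a-\tilde a\rangle+\langle\tilde b,S\tilde a'-\tilde a'\rangle-\kappa\langle\tilde b,1\rangle\big].$$
Let $\mathcal N(f)=\|\operatorname{Re}f\|_1+\|\operatorname{Im}f\|_1$, which lies between $\|f\|_1$ and $\sqrt2\|f\|_1$. Maximizing over $a,a'$ gives
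$$
V':=2ZJ^*(c_0,\zeta')=\min_{b:\mathbb T^d\to\mathbb S}\big\{\mathcal N(U^tb-b)+\mathcal N(S^tb-b)-\kappa\operatorname{Re}\langle b,1\rangle\big\}.\tag{3.2}
$$
The same formula without the middle term gives $V:=2ZJ^*(c_0,\zeta)$. We bound both on average over a uniform $\eta$.

*Step 2: a fourth moment bound.* Put $f_k=U^k1$. Then $f_k=\exp(i\xi_k\cdot y+i\theta_k\cdot\eta)$, where
$$\xi_0=\theta_0=0,\qquad\xi_{k+1}=A^T\xi_k+e_1,\qquad\theta_{k+1}=\theta_k+\xi_k.$$
In case (i), $\xi_k=\big(\binom k1,\dots,\binom kd\big)$, and the first coordinate of $\theta_k$ is $\binom k2$. In case (ii), $\xi_k=(2^k-1)e_1$.

In both cases the character $f_kf_l$ of $(y,\eta)$ determines the unordered pair $\{k,l\}$. Expanding the fourth power, as in [15], gives
$$
E_\eta\Big\|\sum_k\alpha_kf_k\Big\|_4^4\le2\Big(\sum_k|\alpha_k|^2\Big)^2.\tag{3.3}
$$
Let $F_n=\frac1n\sum_{k<n}f_k$. Since $E_\eta\|F_n\|_2^2=1/n$, Hölder's inequality and (3.3) yield $E_\eta\|F_n\|_1\ge(2n)^{-1/2}$.

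*Step 3: the reward under $\zeta$.* Choose $g$ with $|g|=1$ and $gF_n=|F_n|$, and let $b=\frac1n\sum_{k<n}(U^t)^kg$. Then $|b|\le1$, $|U^tb-b|\le2/n$, and $\langle b,1\rangle=\|F_n\|_1$. With $n=\lceil64/\kappa^2\rceil$,
$$
E_\eta V\le\frac{2\sqrt2}n-\frac\kappa{\sqrt{2n}}\le-\frac{2\sqrt2}n\le-\frac{\kappa^2}{25}.\tag{3.4}
$$

*Step 4: the reward under $\zeta'$.* Let $s_k=\xi_k\cdot e_j$, which is $\binom kd$ or $2^k-1$. Let $L$ be the smallest power of two with $L\ge8$ and $\delta Ls_L\ge8$. Then $L\lesssim\delta^{-1/(d+1)}$ in case (i), and $L\lesssim\log(1/\delta)$ in case (ii).

We have $Sf_k=\sigma_kf_k$ with $\sigma_k=(1-i\delta s_k)^{-1}$, and $|1-\sigma_k|\ge4/L$ for $k\ge L$. For these $k$, the operator $M=\frac1L\sum_{n<L}S^n$ multiplies $f_k$ by a number of modulus at most $1/2$. Therefore
$$U^LF_L=(I-M)H,\qquad H=\frac1L\sum_{L\le k<2L}\lambda_kf_k,$$
with coefficients $|\lambda_k|\le2$ that do not depend on $\eta$. Since $F_1=1$ and $F_n-F_{2n}=\frac12(I-U^n)F_n$,
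$$
1=\frac12\sum_{n=1,2,4,\dots,L/2}(I-U^n)F_n+(I-U^L)F_L+(I-M)H.\tag{3.5}
$$

Take any $\mathbb S$-valued $b$, and put $\rho=\|U^tb-b\|_1+\|S^tb-b\|_1$. The function $b-(U^t)^nb$ has $L^1$ norm at most $n\rho$ and is bounded by $2\sqrt2$. Its $L^{4/3}$ norm is thus at most $2(n\rho)^{3/4}$. Likewise $\|b-M^tb\|_{4/3}\le2(L\rho)^{3/4}$. Pairing (3.5) with $b$ gives
$$
|\langle b,1\rangle|\le2\rho^{3/4}\,\Xi,\qquad\Xi=\sum_{n=1,2,4,\dots,L}n^{3/4}\|F_n\|_4+L^{3/4}\|H\|_4 .
$$
By (3.3) and Minkowski's inequality, $E_\eta\Xi^4\lesssim L$. By (3.2),
$$V'\ge\min_{\rho\ge0}\,(\rho-2\kappa\Xi\rho^{3/4})\ge-2\kappa^4\Xi^4.$$
So $E_\eta V'\ge-C\kappa^4L$ for an absolute constant $C\ge1$.

Take $\kappa^2=1/(50CL)$. Together with (3.4), this gives $E_\eta(V'-V)\ge\kappa^2/50\gtrsim1/L$. Some $\eta$ achieves this bound, which proves both cases. ∎

### 3.3. The exact modulus for every set of gains

Let $G$ be the group generated by $\mathcal A$, and let $\bar G$ be its closure in $GL_d(\mathbb R)$. Recall that $\bar G$ is *amenable* if each of its continuous actions on a nonempty compact metric space preserves a probability measure [17, Section 4.1].

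**Theorem 3.4.** *For the channel (2.1), exactly one of the following cases holds.*

(i) *All eigenvalues of all elements of $G$ have modulus one. Then, in some basis, $G$ is block upper triangular with orthogonal diagonal blocks. If $r\le d$ is the least possible number of blocks, then*
$$\omega(\delta)\asymp\delta^{1/(r+1)}.$$

(ii) *Some element of $G$ has an eigenvalue off the unit circle, and $\bar G$ is amenable. Then*
$$\omega(\delta)\asymp1/\log(1/\delta).$$

(iii) *$\bar G$ is not amenable. Then $\omega(\delta)\asymp1$.*

**Example 3.2.** Orthogonal gains give $\sqrt\delta$. The set $\{I,J_d\}$ gives $\delta^{1/(d+1)}$, and $\{I,2I\}$ gives $1/\log(1/\delta)$. The matrices $I$, $\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$ generate a discrete free group, so they fall under (iii). Even then, each individual value is continuous by Corollary 3.2.

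We reduce the theorem to a variational problem. For probability densities $\pi\in W^{1,1}(\mathbb R^d)$, with $A_*\pi$ the image of $\pi$ under $A$, define
$$
\Phi(\delta)=\inf_\pi\Big\{\int(|t|\wedge1)\,\pi(t)\,dt+\max_{A\in\mathcal A}\|A_*\pi-\pi\|_{TV}+\delta\|\nabla\pi\|_1\Big\}.\tag{3.6}
$$
Thus we seek a noise that is small, nearly invariant under the gains, and smooth at scale $\delta$. Conjugating $\mathcal A$ by a fixed matrix changes $\Phi$ by a bounded factor.

Let $|g|$ be the word length of $g\in G$ in $\mathcal A\cup\mathcal A^{-1}$, and let $D(L)=\max_{|g|\le L}\|g\|$.

**Lemma 3.5.** *If $\Phi(\delta)<\epsilon\le1/4$, then $\delta D(\lfloor1/(2\epsilon)\rfloor)\le8\epsilon^2$. In particular, $\Phi(\delta)\gtrsim\sqrt\delta$.*

*Proof.* Choose $\pi$ for which the sum in (3.6) is below $\epsilon$, and let $t\sim\pi$. Markov's inequality gives $\Pr(|t|<4\epsilon)\ge3/4$. If $|g|\le1/(2\epsilon)$, then $\|g_*\pi-\pi\|_{TV}\le1/2$, and hence $\Pr(|gt|<4\epsilon)\ge1/2$.

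For a top right singular vector $e$ of $g$, this implies $\Pr(|e\cdot t|<4\epsilon/\|g\|)\ge1/2$. The density of $e\cdot t$ is at most $\frac12\|\nabla\pi\|_1\le\epsilon/(2\delta)$. Thus $1/2\le4\epsilon^2/(\delta\|g\|)$. The last assertion follows from $D\ge1$. ∎

**Lemma 3.6.** $\omega(\delta)\asymp\Phi(\delta)$.

*Proof.* We repeatedly use $\|N(m,I)-N(0,I)\|_{TV}\asymp|m|\wedge1$.

*Upper bound.* Let $\gamma^1$ be optimal under $\zeta'$, let $\gamma^2$ be optimal under $\zeta$, and let $t\sim\pi$ be private noise. Under $\zeta$, Player 1 may apply $\gamma^1$ to $y^1+t$. Under $\zeta'$, Player 2 may apply $\gamma^2$ to $y^2-t$. Hence
$$
J^*(c,\zeta)-J^*(c,\zeta')\le E^\zeta\bar c(x,w,y^1+t,y^2)-E^{\zeta'}\bar c(x,w,y^1,y^2-t),\tag{3.7}
$$
where $\bar c(x,w,z^1,z^2)$ is the average of $c$ under $\gamma^1(\cdot|z^1)$ and $\gamma^2(\cdot|z^2)$.

Couple the priors optimally. The event that the gains or labels differ contributes at most $2\delta$. Otherwise write the two inputs as $(x^1,x^2,A)$ and $(x^1+h^1,x^2+h^2,A)$, and use the coordinates
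$$p=A^{-1}(z^2-x^2),\qquad s=z^1-x^1-p.$$
In the first term of (3.7), $(s,p)=(t,v)$. In the second,
$$s=h^1-A^{-1}(h^2-t),\qquad p=v+A^{-1}(h^2-t).$$
Compare first the laws of $s$, and then the conditional laws of $p$. With $|h|=|h^1|+|h^2|$, the total variation distance is at most a constant times
$$
\|A_*\pi-\pi\|_{TV}+|h|\,\|\nabla\pi\|_1+|h|+E(|t|\wedge1).
$$
The change of $x$ inside $\bar c$ costs at most a constant times $|h|$. Integrating over the coupling gives $\omega(\delta)\lesssim\Phi(\delta)+\delta$, and Lemma 3.5 absorbs the last term.

*Lower bound.* Put $\epsilon=\omega(\delta)$, $N=|\mathcal A|$ and $R=3\max_A\|A\|^2$. Draw $\theta=(A,u,m,h)$ as follows, with $(A,u)$, $m$ and $h$ independent:

- $A$ is uniform on $\mathcal A$, and $u\sim N(0,RI-2AA^T)$ given $A$;
- $m\sim N(0,I)$;
- $h$ has density $k$ proportional to $\exp(-(d/\delta)\sum_j|h_j|)$, so $E|h|\le\delta$.

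Let $\mu$ and $\nu$ be the laws of $(\theta,y^1,y^2)$ for the inputs $(m,u+Am+h,A)$ and $(m,u+Am,A)$, respectively.

Any finite-valued Borel function of $\theta$ can serve as a label, and the resulting priors are within $\delta$. Let $\Theta$ and $\mathbb U$ be the one-point compactifications of the range of $\theta$ and of $\mathbb R^d$. A continuous cost $c:\Theta\times\mathbb U\times\mathbb U\to[-1,1]$ is a uniform limit of costs that are constant on the cells of finite product partitions. Its values under $\mu$ and $\nu$ therefore differ by at most $\epsilon$.

We now follow [6]. Let $\kappa^1\mu$ denote $\mu$ with $y^1$ passed through a kernel $\kappa^1$ into $\mathbb U$, and define $\nu\kappa^2$ similarly for $y^2$. Player 2 can play $u^2=y^2$ under $\mu$, and Player 1 can play $u^1=y^1$ under $\nu$. Consequently
$$\sup_c\min_{\kappa^1,\kappa^2}\int c\,d(\kappa^1\mu-\nu\kappa^2)\le\epsilon.$$
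The kernels form compact convex sets, as in Section 2.1. By the minimax theorem, some pair satisfies
$$
\|\kappa^1\mu-\nu\kappa^2\|_{TV}\le\epsilon.\tag{3.8}
$$
Mapping the point at infinity to $0$ preserves (3.8), so we take both kernels to be $\mathbb R^d$-valued.

Denote the coordinates by $(\theta,z^1,z^2)$, and set
$$y=A^{-1}(z^2-u-h),\qquad t=z^1-y.$$
Under $\kappa^1\mu$ we have $y=m+v$, and $t$ has a law $\alpha$ that does not depend on $(A,h)$. We draw two consequences from (3.8).

First, condition on $(A,u,h,z^1,z^2)$. The law of $m$ is then $N(y/2,I/2)$ under $\kappa^1\mu$, and $N(z^1/2,I/2)$ under $\nu\kappa^2$. By (3.8) and the triangle inequality, the mean total variation distance between these conditional laws is at most $2\epsilon$. Thus
$$
\int(|t|\wedge1)\,d\alpha\lesssim\epsilon.\tag{3.9}
$$

Second, under $\nu\kappa^2$ we have $At=(y^2-z^2)+h$, where $y^2=u+Az^1$ is the measurement before $\kappa^2$ is applied. Given $(A,h)$, this measurement has law $N(0,RI)$. So $y^2-z^2$ has a law $\beta$ that does not depend on $(A,h)$. With $\beta_h$ its translate by $h$, (3.8) gives
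$$
\int\|A_*\alpha-\beta_h\|_{TV}\,k(h)\,dh\le N\epsilon\qquad(A\in\mathcal A).\tag{3.10}
$$

Let $\pi=\beta*k$. By (3.10), $\|A_*\alpha-\pi\|_{TV}\le N\epsilon$ for all $A$, including $A=I$. Hence $\|A_*\pi-\pi\|_{TV}\le2N\epsilon$, and (3.9) holds with $\pi$ in place of $\alpha$. Finally, $\int\partial_jk=0$ and $|\partial_jk|=(d/\delta)k$, so
$$
\|\partial_j\pi\|_1=\Big\|\int(\beta_h-\alpha)\,\partial_jk(h)\,dh\Big\|_{TV}\le\frac{dN\epsilon}\delta .
$$
All three terms of (3.6) are therefore $\lesssim\epsilon$. ∎

**Lemma 3.7.** *Suppose all eigenvalues of all elements of $G$ have modulus one. Then the block form in Theorem 3.4(i) exists, and $D(L)\asymp L^{r-1}$ for $L\ge1$.*

*Proof.* Let $\mathfrak A$ be the linear span of $G$, and let
$$\mathfrak N=\{T\in\mathfrak A:\operatorname{tr}(Tg)=0\text{ for all }g\in G\}.$$
This is an ideal of $\mathfrak A$. Its elements satisfy $\operatorname{tr}T^k=0$ for all $k\ge1$, so they are nilpotent, and hence $\mathfrak N^d=0$. Let $r_0$ be least with $\mathfrak N^{r_0}=0$.

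The spaces $V_j=\mathfrak N^{r_0-j}\mathbb R^d$, with $V_{r_0}=\mathbb R^d$, form a $G$-invariant flag, and $\mathfrak N$ acts as zero on each $V_j/V_{j-1}$. Since $|\operatorname{tr}(gg')|\le d$ on $G$, the image of $G$ in $\mathfrak A/\mathfrak N$ is bounded. So $G$ acts on each quotient as a bounded group, and preserves an inner product there. This gives a block form with $r_0$ blocks.

Given any such form with $k$ blocks, put $\Lambda_\epsilon=\operatorname{diag}(\epsilon I,\dots,\epsilon^kI)$. For $A\in\mathcal A\cup\mathcal A^{-1}$ and $\epsilon\le1$,
$$
\Lambda_\epsilon^{-1}A\Lambda_\epsilon=(\text{an orthogonal matrix})+O(\epsilon).\tag{3.11}
$$
Taking $\epsilon=1/L$ gives $D(L)\lesssim L^{k-1}$. It remains to prove $D(L)\gtrsim L^{r_0-1}$, which also shows that $r=r_0$. We may assume $r_0\ge2$.

Let $K$ be the unit ball of the norm $z\mapsto\sup_ge^{-|g|/L}|gz|$, and let $M=\sup_ne^{-n/L}D(n)$. Then $K$ lies between the Euclidean balls of radii $1/M$ and $1$. Let $\Sigma$ be the covariance matrix of the uniform law on $K$.

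If a linear functional is maximized over $K$ at $z$, it is at least half its maximum on $\frac34z+\frac14K\subset K$. So the eigenvalues of $\Sigma$ lie in $[4^{-d-1}M^{-2},1]$.

Since $gK\subset e^{|g|/L}K$ and $|\det g|=1$, we have $g\Sigma g^T\preceq e^{(d+2)|g|/L}\Sigma$, and likewise for $g^{-1}$. Thus, for the inner product given by $\Sigma^{-1}$, each fixed $g$ satisfies $\|g^*-g^{-1}\|_\Sigma=O(1/L)$.

Split the flag $(V_j)$ orthogonally for this inner product. Both $g$ and $g^{-1}$ are block upper triangular. The blocks of $g^*-g^{-1}$ below the diagonal are therefore the adjoints of the blocks of $g$ above it, so the latter are $O(1/L)$. A fixed $T\in\mathfrak N$ is a linear combination of elements of $G$ and has zero diagonal blocks. Hence $\|T\|_\Sigma=O(1/L)$.

Choose $T_1,\dots,T_{r_0-1}\in\mathfrak N$ with nonzero product. Returning to the Euclidean norm,
$$0<\|T_1\cdots T_{r_0-1}\|\lesssim ML^{-(r_0-1)},$$
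so $M\gtrsim L^{r_0-1}$. Because $D(n)\lesssim n^{r_0-1}$, the supremum defining $M$ is attained at some $n\le CL$, with $C$ independent of $L$. Thus $D(CL)\gtrsim L^{r_0-1}$, and monotonicity of $D$ completes the proof. ∎

*Proof of Theorem 3.4.* By Lemma 3.6, it suffices to estimate $\Phi$.

(i) Lemmas 3.5 and 3.7 give $\Phi(\delta)^{r+1}\gtrsim\delta$. For the upper bound, let $\pi$ be the law of $\Lambda_\epsilon v$, in a form with $r$ blocks. By (3.11), $\|A_*\pi-\pi\|_{TV}\lesssim\epsilon$. Hence $\Phi(\delta)\lesssim\epsilon+\delta\epsilon^{-r}$, and we take $\epsilon=\delta^{1/(r+1)}$.

(ii) Here $D(L)$ grows exponentially, so Lemma 3.5 gives the lower bound.

For the upper bound we use Furstenberg's lemma [17, Corollary 3.2.2]. It states that the stabilizer in $PGL(V)$ of a probability measure on the projective space of $V$ either is compact or has a finite orbit on the nonzero proper subspaces of $V$.

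By amenability, $\bar G$ preserves such a measure. So either it acts by similarities for some inner product, or a closed subgroup of finite index preserves a proper subspace. That subgroup is again amenable, and we repeat the argument on the subspace and on the quotient. We obtain a subgroup $G_0\subset G$ of finite index that is block upper triangular, with diagonal blocks $e^{\ell_j(g)}O_j(g)$, $j=1,\dots,k$, where each $O_j(g)$ is orthogonal.

Let $\tau_1,\dots,\tau_k$ be independent, with $\tau_j$ uniform on $[(2j-1)L,2jL]$. Put $E_\tau=\operatorname{diag}(e^{-\tau_j}I)$, and let $\pi_0$ be the law of $E_\tau v$. For fixed $g\in G_0$, the matrix $E_{\tau-\ell(g)}^{-1}\,gE_\tau$ is within $O(e^{-L})$ of an orthogonal matrix. The laws of $\tau$ and $\tau-\ell(g)$ are within $O(1/L)$ in total variation. Thus $\|g_*\pi_0-\pi_0\|_{TV}=O(1/L)$.

Let $\pi$ be the average of $(g_i)_*\pi_0$ over representatives $g_i$ of the left cosets of $G_0$. Each $A\in\mathcal A$ permutes these cosets, so $\|A_*\pi-\pi\|_{TV}\lesssim1/L$. Therefore
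$$\Phi(\delta)\lesssim e^{-L}+1/L+\delta e^{2kL}.$$
Take $L=\log(1/\delta)/(4k)$.

(iii) The function $\Phi$ is nondecreasing, and it is bounded on $(0,1/2]$. We show that $\Phi(\delta)\to0$ forces amenability. This also shows that (i) and (iii) exclude each other.

Take densities $\pi_n$ with $\max_A\|A_*\pi_n-\pi_n\|_{TV}\to0$. A matrix $X_n$ with $d$ independent columns of law $\pi_n$ is almost surely invertible. The total variation distance between the laws of $X_n$ and $AX_n$ tends to zero.

The cosets of a closed subgroup admit a Borel selector [10, Theorem 12.17]. So there is a Borel map $\sigma:GL_d(\mathbb R)\to\bar G$ with $\sigma(gX)=g\sigma(X)$ for $g\in\bar G$. Let $\bar G$ act continuously on a compact metric space containing a point $z$. Any weak limit point of the laws of $\sigma(X_n)z$ is invariant under $\mathcal A$, and by continuity under $\bar G$. ∎

**Remark 3.1.** The same rates govern nearly degenerate noise. Add independent $N(0,s^2I)$ noise to $y^2$, so that the joint channel has a density, and call the resulting modulus $\omega_s$. Then $\sup_{s>0}\omega_s(\delta)\asymp\omega(\delta)$.

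For the upper bound, the added noise can only decrease the distance estimated after (3.7). For the lower bound, the games in the second half of Lemma 3.6 do not depend on $x$. The noise can thus be absorbed into the prior, and Corollary 3.2 applies as $s\to0$.

## 4. Stochastic Teams

In Theorem 3.1, each bound on the value came from freezing one player's policy. The members of a team can all adapt to the new prior together, and a stronger condition is needed.

**Theorem 4.1.** *For any number of players, a joint channel is team regular if and only if it satisfies B3.*

*Proof.* Assume B3. As in Theorem 3.1, we may take the action sets to be finite. The functions
$$(x,w)\mapsto\sum_uc(x,w,u)\int\prod_i\gamma^i(u^i|y^i)\,dQ_x$$
are uniformly bounded and equicontinuous over all policy profiles. The expected costs therefore converge uniformly, and so their infima converge.

Conversely, let $x_m\to x$, and put mass $1/2$ on each of $(x_m,+1)$ and $(x,-1)$. With actions in $\{-1,1\}$ and cost $wu^1\cdots u^n$, the value is $-\frac12\|Q_{x_m}-Q_x\|_\square$. Under the limit prior it is $0$. ∎

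**Example 4.1.** In (2.1), take $x=(0,0,I)$ and $x_m=(0,e_1/m,I)$. Let $f(y)=(-1)^{\lfloor my_1\rfloor}$. The product $f(y^1)f(y^2)$ equals $1$ under $Q_x$ and $-1$ under $Q_{x_m}$. The team in the preceding proof has value $-1$ for every $m$, and value $0$ in the limit.

Thus, for two players, team regularity implies zero-sum regularity, and the converse is false.

## 5. Conclusion

Conditional independence in the two prior-continuity theorems of [7] can be replaced by different conditions. Teams require continuity in the cut norm. Zero-sum games require only B2, which is necessary for non-redundant measurements and allows arbitrarily dependent additive noises with marginal densities.

The Lipschitz rate does not survive dependence. For common Gaussian noise, the gains determine whether the worst-case modulus is a power $\delta^{1/(r+1)}$, is logarithmic, or does not vanish. A single finite game attains this modulus for the gain sets $\{I,J_d\}$ and $\{I,2I\}$. We have not determined whether a fixed finite game attains it for every gain set in the amenable cases.
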